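# The Price of Not Memorizing: When Low Self-Influence Hurts Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayat et al. (2024) show that memorization lets a model keep relying on spurious features. They report that their remedy lowers self-influence scores while raising worst-group accuracy. We determine how far these two quantities can be improved together by rotation-equivariant learners that output linear classifiers. We use the data model of their proof, with any fixed number $r$ of sufficiently strong spurious features and many more noise features than examples.

We find the exact asymptotic sample size at which worst-group error $\varepsilon$ becomes compatible with given limits on each group's mean leave-one-out score. A randomized learner with group annotations attains it by imitating held-out predictions. When the limits are zero, its score is exactly zero on every example of every linearly independent training set. Zero scores multiply the required sample size by exactly $1/(1-\varepsilon)$ when $r\le2$, and by up to $1/\varepsilon$ in general, which is sharp. In the limit of many independent spurious features, forbidding only *negative* scores already changes the dependence on $\varepsilon$ from $\log(1/\varepsilon)$ to $1/\varepsilon$.

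## 1 Introduction

A pendulum clock runs slow in summer because its rod expands. The obvious remedy is a rod that expands as little as possible. In the 1720s, John Harrison took a different route. He combined rods of steel and brass so that the expansion of some lowered the bob while the expansion of others raised it. Every rod responded to heat, and the clock kept time because the responses had opposite signs.

A classifier trained on spuriously correlated data faces a similar choice. Bayat et al. (2024) show that empirical risk minimization (ERM) can fit the majority with a spurious feature and memorize the exceptions. Their memorization-aware training (MAT) shifts the logits using held-out predictions. On Waterbirds it improves worst-group accuracy and lowers *self-influence*, the effect that an example has on its own prediction. They read this as evidence that reducing memorization improves generalization.

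The natural next step is to push self-influence all the way to zero. *What is the best worst-group accuracy available to a learner whose self-influence is limited?*

We answer this question for rotation-equivariant linear learners, in a high-dimensional limit of their model with sufficiently strong spurious features. Our contributions are the following.

- *An exact trade-off.* We give a necessary and sufficient condition on the sample size for reaching a target worst-group error within given limits on positive and negative mean scores (Theorem 2.2). It holds for any fixed, fully supported distribution of binary spurious attributes.
- *An optimal learner that does not memorize.* Held-out matching attains this trade-off using group annotations. With zero limits, it has score exactly zero on every example of every linearly independent training set (Theorem 3.1).
- *The value of each sign of memorization.* Forbidding positive scores costs less than a factor of two in sample size. Forbidding negative scores can cost a factor approaching $1/\varepsilon$ at error $\varepsilon$ (Theorem 4.1). The second effect is absent with one or two spurious features, the cases that Bayat et al. simulate.

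## 2 The Trade-off between Memorization and Worst-Group Accuracy

**Problem Setup and Preliminaries.** A *linear learner* $\mathcal A$ maps a finite unordered training set $\mathcal D$ to a possibly random vector $w$. We call $w$ *correct* on $(x,y)$ if $y\,w^\top x>0$. The learner may use group annotations and may know all the parameters introduced below.

We require throughout that the learner be *rotation-equivariant*: applying an orthogonal matrix to all training inputs applies the same matrix to $w$, in distribution. ERM and MAT, with linear models trained by gradient descent from zero, have this property. The requirement excludes a learner that is simply told which coordinate is the core feature. By symmetrization, our lower bound also holds for arbitrary linear learners when the inputs are presented in a uniformly random unknown basis.

The self-influence, or memorization score, of example $i$ is (Feldman, 2020)

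$$
\operatorname{mem}(\mathcal D,i)=\Pr[\mathcal A(\mathcal D)\text{ is correct on }i]-\Pr[\mathcal A(\mathcal D\setminus i)\text{ is correct on }i],
$$

where the probabilities are over the learner's randomness. A negative score means that training on an example makes a mistake on it more likely. Bayat et al. write the same difference with predicted probabilities. We use Feldman's version because the softmax version can be made arbitrarily small by shrinking $w$, without changing any prediction.

### 2.1 Limiting Memorization Limits Accuracy

**Setup 2.1 (Spurious and example-specific features).** Fix $r\ge1$ and a distribution $\pi$ on $\{\pm1\}^r$ with every $\pi_s>0$. Draw independently a uniform label $y\in\{\pm1\}$, a group $s\sim\pi$, and noise $\xi\sim\mathcal N(0,\sigma^2I_d)$. The input is

$$
x=yz,\qquad z=(1,\gamma s,\xi)\in\mathbb R^{1+r+d}.
$$

Its three blocks are the core feature, the spurious features, and the example-specific features. The $j$th spurious feature agrees with the label when $s_j=1$. The training set consists of $N\sim\operatorname{Poisson}(n)$ independent examples. We take

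$$
n\to\infty,\qquad \frac dn\to\infty,\qquad \frac{n}{\sigma^4d}\to\kappa\in(0,\infty).
$$

The strength $\gamma>0$ may vary with $n$. We assume $\gamma^2\ge2B$, where $B=1$ if $\pi$ is invariant under permutations of the coordinates, and $B=(\min_s\pi_s)^{-1/2}$ otherwise.

For $r=1$ this is the data model in the proof of Bayat et al., which also takes the core and spurious coordinates to be noiseless. Their choice $\gamma=5$ satisfies our assumption for every permutation-invariant $\pi$. Our scaling has $\sigma^2d/n\to\infty$, so memorization is cheap, and $\kappa$ is the normalized sample size. The Poisson sample size prevents a learner from following unrelated rules on $n$ and $n-1$ examples.

Let $\operatorname{acc}_s(w)$ be the test accuracy on group $s$, and let $\operatorname{WGA}=\min_s\operatorname{acc}_s(w)$. The mean score of group $s$ is

$$
\operatorname{Mem}_s=\frac1{n\pi_s}\,\mathbb E\sum_{i:s_i=s}\operatorname{mem}(\mathcal D,i).
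$$

A sequence of learners *attains error $\varepsilon$ with budget $(M_+,M_-)$* if

$$
\operatorname{WGA}\ge1-\varepsilon-o_P(1),\qquad -M_--o(1)\le\operatorname{Mem}_s\le M_++o(1)\quad\text{for all }s.
$$

Here $o_P(1)$ tends to zero in probability over the data and the learner. The budget $(1,1)$ imposes no constraint.

**Illustrative Scenarios.** For intuition, write $w=\sum_i\alpha_iz_i$. Each training prediction is dominated by the example's own noise, so it is correct roughly when $\alpha_i>0$. Ignoring the spurious features requires $\sum_i\alpha_is_i=0$.

1. ***One spurious feature.*** Positive coefficients on the minority cancel positive coefficients on the majority. A learner with zero scores must, however, repeat its held-out mistakes. It cannot give those examples positive coefficients, and so it loses an $\varepsilon$ fraction of its data.
2. ***Many spurious features.*** Almost every example agrees with most of the spurious features, so efficient cancellation needs negative coefficients. Each of these causes a training error. A learner without negative scores can afford them on only an $\varepsilon$ fraction of its data.

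**Theoretical Analysis.** Write $e^+=\max(e,0)$ and $e^-=\max(-e,0)$, and define

$$
V(\lambda_+,\lambda_-)=\min_{\beta\in\mathbb R^r}\ \mathbb E_{s\sim\pi}\,\ell(1-\beta^\top s),\qquad \ell(e)=\lambda_+(e^+)^2+\lambda_-(e^-)^2. \tag{1}
$$

This is the loss left after predicting the label from the spurious features by asymmetric least squares (Newey and Powell, 1987). Let $\Phi$ be the standard normal distribution function. All proofs are in the appendices.

**Theorem 2.2.** *In Setup 2.1, fix $\varepsilon\in(0,1/2)$ and $M_+,M_-\in[0,1]$. Put*

$$
\lambda_+=\min\{1,\,1-\varepsilon+M_+\},\qquad \lambda_-=\min\{1,\,\varepsilon+M_-\}.
$$

*Some sequence of rotation-equivariant linear learners attains error $\varepsilon$ with budget $(M_+,M_-)$ if and only if*

$$
\kappa\ \ge\ \kappa^*:=\frac{\Phi^{-1}(1-\varepsilon)^2}{V(\lambda_+,\lambda_-)}. \tag{2}
$$

The lower bound assumes no particular loss, margin, or invariance property. It also allows positive and negative scores to cancel within a group. The next section attains it without such cancellation.

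## 3 Held-Out Matching

To have score zero, a learner must predict on each training example what it would have predicted without that example. Fitting the held-out predictions of an auxiliary model does not achieve this, because the fitted model has held-out predictions of its own.

We therefore build a chain of models, each fitting the held-out predictions of the previous one, and return a random member. The scores telescope along the chain, so the chain does not need to converge.

### 3.1 Fitting a Chain of Held-Out Predictions

Suppose (2) holds. By decreasing $\varepsilon$ we may assume equality (Appendix C). Put $p=1-\varepsilon$, let $\beta$ minimize (1), and let $e_s=1-\beta^\top s$. Define

$$
(\tau_s,\omega_s)=
\begin{cases}
\left(\lambda_+,\ \dfrac{\lambda_+-p}{1-p}\right)&\text{if }e_s\ge0,\\[3mm]
\left(1-\lambda_-,\ \dfrac{\lambda_--(1-p)}{p}\right)&\text{if }e_s<0.
\end{cases}
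$$

The number $\tau_s$ is the intended training accuracy of group $s$. The number $\omega_s\in[0,1]$ is the probability of overriding a held-out prediction, and it vanishes under the budget $(0,0)$.

Let $Z$ and $S$ be the matrices with rows $z_i=y_ix_i$ and $s_i$, and set

$$
H=\frac{ZZ^\top-\gamma^2SS^\top}{\sigma^2d}.
$$

> **Algorithm 1: Held-out matching**
>
> **Subroutine** $\operatorname{Fit}(\mathcal D,c)$, for a desired correctness pattern $c\in\{0,1\}^N$. Return $0$ if $\mathcal D$ is empty or its inputs are linearly dependent. Otherwise:
>
> - Set $t_i=\max(e_{s_i},1/n)$ if $c_i=1$, and $t_i=\min(e_{s_i},-1/n)$ if $c_i=0$. Let $\Lambda=\operatorname{diag}(|t_i|)$.
> - Solve $S^\top H^{-1}(t+\Lambda S\eta)=0$ for $\eta\in\mathbb R^r$. Use $\eta=0$ unless $H$ is invertible, the solution is unique, and $\|\eta\|_1<1$.
> - Return the minimum-norm $w$ with $Zw=t+\Lambda S\eta$.
>
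> **Chain.** Give each example $X$ two independent uniform marks $U(X),U'(X)\in[0,1]$. Set $O_0(X;\mathcal D)=\mathbf 1\{U(X)\le p\}$. For $k=1,\dots,T$:
>
> - Set $C_k(X;\mathcal D)=\mathbf 1\{e_{s(X)}\ge0\}$ if $U'(X)<\omega_{s(X)}$. Otherwise set $C_k(X;\mathcal D)=O_{k-1}(X;\mathcal D)$.
> - Set $w_k(\mathcal D)=\operatorname{Fit}\big(\mathcal D,(C_k(X_i;\mathcal D\setminus i))_i\big)$.
> - Set $O_k(X;\mathcal D)=\mathbf 1\{w_k(\mathcal D)\text{ is correct on }X\}$.
>
> **Output** $w_k(\mathcal D)$ for a uniformly random $k\in\{1,\dots,T\}$.

**Interpretation.** Since $|s_i^\top\eta|<1$, Fit realizes the pattern $c$ exactly whenever the inputs are linearly independent. Its small correction $\eta$ removes the weight on the spurious coordinates. Under the budget $(0,0)$ we have $C_k=O_{k-1}$, so the score of each example is

$$
\frac1T\sum_{k=1}^T\mathbb E[O_{k-1}-O_k]=\frac{\mathbb E[O_0-O_T]}{T}. \tag{3}
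$$

Appendix C cancels this remainder by occasionally returning one additional model, whose held-out predictions are nearly coin flips.

**Theorem 3.1.** *In Setup 2.1, suppose (2) holds. There are randomized rotation-equivariant linear learners, using group annotations, that attain error $\varepsilon$ with budget $(M_+,M_-)$ and have the following properties on every training set with linearly independent inputs.*

1. ***No cancellation.*** *All scores in a group with $e_s\ge0$ are nonnegative. All scores in the other groups are nonpositive.*
2. ***No memorization.*** *If $M_+=M_-=0$, then $\operatorname{mem}(\mathcal D,i)=0$ for every $i$.*

*For the budget $(0,0)$ and any fixed $T$, Algorithm 1 itself has $\operatorname{WGA}\ge1-\varepsilon-o_P(1)$, has $|\operatorname{mem}(\mathcal D,i)|\le1/T$ on these training sets, and needs at most $(N+1)^{T-1}$ calls to Fit.*

We do not claim that the version with exactly zero scores is computationally efficient.

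## 4 Memorization: The Positive, the Negative, and the Absent

By Theorem 2.2, a budget multiplies the required sample size by

$$
\operatorname{Price}=\frac{V(1,1)}{V(\lambda_+,\lambda_-)}.
$$

**Theorem 4.1.** *Under the assumptions of Theorem 2.2, the following hold.*

1. ***Positive scores.*** *If $M_-=1$, then $\operatorname{Price}\le1/\lambda_+<2$. If $r\le2$, then $\operatorname{Price}=1/\lambda_+$ for every $\pi$ and every $M_-$.*

2. ***Negative scores.*** *Let the $s_j$ be independent with $\Pr[s_j=1]=\rho\in(1/2,1)$, and put $c_\rho=(2\rho-1)^2/(4\rho(1-\rho))$. Then*

   $$
   \lim_{r\to\infty}\frac{\kappa^*}{r}=\frac{c_\rho\,\Phi^{-1}(1-\varepsilon)^2}{W(\lambda_+,\lambda_-)},\qquad W(\lambda_+,\lambda_-)=\min_{c\in\mathbb R}\mathbb E_{G\sim\mathcal N(0,1)}\,\ell(c-G).
   $$

   *As $\varepsilon\to0$, this limit is asymptotic to $2c_\rho\log(1/\varepsilon)$ under the budget $(1,1)$. It is asymptotic to $c_\rho/\varepsilon$ under every budget $(M_+,0)$.*

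3. ***Zero scores.*** *Under the budget $(0,0)$,*

   $$
   \frac1{1-\varepsilon}\le\operatorname{Price}\le\frac1\varepsilon .
   $$

   *These bounds are the minimum and the supremum over $r$ and $\pi$.*

The limits in part 2 are taken in the order $n$, then $r$, then $\varepsilon$.

**The Positive: necessary, but worth little.** With one or two spurious features, any cap $M_+<\varepsilon$ strictly increases the required sample size. Thus some memorization is needed for optimal learning in the very model that illustrates its harm. The cost of giving it up is small, however. At $99\%$ accuracy it is about $1\%$ more data.

**The Negative: worth much more.** With many independent spurious features, the best error falls exponentially in the normalized sample size $\kappa/r$. Without negative scores, it falls only as the reciprocal of $\kappa/r$.

Familiar learners never produce negative scores. This is immediate for interpolators. It also holds for minimizers of a fixed ridge penalty plus a sum of fixed convex, nonincreasing margin losses. If adding an example changes the minimizer, it strictly lowers that example's loss and therefore raises its margin. This covers fixed group reweighting, and MAT when its shift is a fixed function of the group.

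**The Absent: achievable, at a price.** Zero scores are always achievable with at most $1/\varepsilon$ times as much data. At $99\%$ accuracy, numerical evaluation gives $W(0.99,0.01)\approx0.052$. With many independent spurious features the price is therefore about $19$, compared with $1.01$ for one or two.

## 5 Related Work

**Memorization and Spurious Correlations.** The data model descends from Sagawa et al. (2020) and Puli et al. (2023). Their theorems, like that of Bayat et al. (2024), concern particular training objectives. For one spurious feature, Lai and Muthukumar (2024) determine the error exponent of cost-sensitive interpolation up to constants. Zhang et al. (2025) find empirically that GroupDRO and last-layer retraining improve worst-group accuracy without reducing memorization.

The closest lower bound is due to Wald et al. (2022). They exhibit two-environment problems on which every linear learner that interpolates with a prescribed margin fails to be robust, while a non-interpolating learner succeeds. Our reduction to the span of the data follows their argument. Theorem 2.2 replaces the interpolation constraint by arbitrary two-sided score budgets, needs no margin, and gives the exact threshold.

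**The Necessity of Memorization.** Feldman (2020) proves that long-tailed data require memorization, and relates the mean score to the generalization gap, a relation we also use. Brown et al. (2021) and Feldman et al. (2025) prove lower bounds for a different measure, based on mutual information.

In linear regression, Cheng et al. (2022) and Cheng and Barber (2026) study the cost of constraining the training error. Ranade and Sahai (2026) give an exact train–test trade-off in which good prediction requires a negative generalization gap. Our constraint compares a classifier with its own leave-one-out versions. To our knowledge, neither the resulting threshold nor an optimal linear learner with zero scores was known.

**Learning from Held-Out Predictions.** Cross-risk minimization (Pezeshki et al., 2024), which supplies MAT's auxiliary model, flips training labels toward held-out predictions to amplify bias. Algorithm 1 uses a related step to cancel self-influence. Its analysis uses the classical principle that stability makes leave-one-out estimates concentrate (Devroye and Wagner, 1979).

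## 6 Conclusion

For rotation-equivariant linear learners in Setup 2.1, we have determined exactly how much data a limit on memorization costs. Scores can be brought to zero, but low scores do not indicate that a learner uses its data well. With many spurious features, the most costly restriction is to forbid negative scores.

The results are asymptotic, assume noiseless core and spurious coordinates, and use group annotations for the upper bound. Some restriction on the predictor is unavoidable: an unrestricted predictor can recognize each training input and answer with the corresponding leave-one-out model, which gives zero scores at no cost. Whether the threshold is attainable without annotations remains open.

## Appendix A: Preliminaries

"With high probability" means with probability tending to one. Matrix norms are operator norms.

**Concentration.** Group $s$ contains $n\pi_s+o_P(n)$ training examples. Let $\Xi$ have rows $\xi_i$. Given $N\le d$, all singular values of $\Xi/\sigma$ lie within $\sqrt N+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Also $\sigma^2dH=\mathbf 1\mathbf 1^\top+\Xi\Xi^\top$ and $n/(\sigma^2d)\to0$. Hence

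$$
\left\|\frac{\Xi\Xi^\top}{\sigma^2d}-I\right\|=o_P(1),\qquad\|H-I\|=o_P(1). \tag{4}
$$

In particular, the inputs are linearly independent with high probability.

**Poisson sampling.** Let $X,X'$ be fresh independent examples. For bounded measurable $f$, the Mecke identities (Last and Penrose, 2017, Chapter 4) state that

$$
\begin{aligned}
\mathbb E\sum_if(X_i;\mathcal D\setminus i)&=n\,\mathbb Ef(X;\mathcal D),\\
\mathbb E\sum_{i\ne j}f(X_i,X_j;\mathcal D\setminus\{i,j\})&=n^2\,\mathbb Ef(X,X';\mathcal D).
\end{aligned} \tag{5}
$$

They also hold for examples carrying independent marks.

**Lemma A.1.** *For $\lambda_\pm>0$, problem (1) has a unique minimizer $\beta$, and $\|\beta\|_\infty\le B$. Put $e_s=1-\beta^\top s$ and $\psi_s=\lambda_+e_s^+-\lambda_-e_s^-$. Then*

$$
\mathbb E[\psi_s\,s]=0,\qquad\mathbb E\psi_s=V>0. \tag{6}
$$

*Proof.* The objective is strictly convex and coercive because $\pi$ has full support. Stationarity gives $\mathbb E[\psi_ss]=0$, and therefore $\mathbb E\psi_s=\mathbb E[\psi_se_s]=V$. This is positive because $e_s+e_{-s}=2$.

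Choose $s$ with $\beta^\top s=-\|\beta\|_1$ and compare with the objective at zero:

$$
\pi_s\lambda_+(1+\|\beta\|_1)^2\le V\le\lambda_+. \tag{7}
$$

This gives the bound for general $\pi$.

If $\pi$ is permutation-invariant, uniqueness gives $\beta=u\mathbf 1$. For every integer $K$, the function $u\mapsto\ell(1-uK)$ is nondecreasing on $[1,\infty)$ and nonincreasing on $(-\infty,-1]$. Taking $K=\sum_js_j$ shows that $|u|\le1$. ∎

## Appendix B: Proof of Necessity in Theorem 2.2

Suppose the learners attain error $\varepsilon$ with the given budget, and put $p=1-\varepsilon$. Take $\beta$ and $e_s$ from Lemma A.1. We work on the high-probability event that the inputs are linearly independent and $\operatorname{WGA}>1/2$.

Write $w=(w_y,w_a,w_\xi)$ for the three blocks of the output. Define normalized test and training margins by

$$
m(u)=\frac{w_y+\gamma u^\top w_a}{\sigma\|w_\xi\|}\quad(u\in[-1,1]^r),\qquad g_i=\frac{w^\top z_i}{\sigma\sqrt d\,\|w_\xi\|}.
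$$

Then $\operatorname{acc}_s=\Phi(m(s))$.

### B.1 Training Margins Control Test Margins

**Lemma B.1.** *With high probability $w_\xi\ne0$. Moreover, $\|g\|\le1+o_P(1)$ and*

$$
m(-\beta/\gamma^2)=\sqrt{\kappa/n}\,\sum_ig_ie_{s_i}+o_P(1).
$$

*Proof.* Decompose $w=Z^\top\alpha+w^\perp$ with $Zw^\perp=0$, and put $v=\sigma\sqrt d\,\alpha$. Apply equivariance to the orthogonal maps that fix every training input. Given the data, the direction of a nonzero $w^\perp$ is then uniform in a subspace of dimension $1+r+d-N$. By a second-moment bound, any vector $q$ determined by the data satisfies

$$
q^\top w^\perp=O_P(d^{-1/2})\,\|q\|\,\|w^\perp\|. \tag{8}
$$

Applying (8) to the first $1+r$ coordinate vectors gives $\|w^\perp_\xi\|=(1-o_P(1))\|w^\perp\|$.

Let $\mu_s=(1,\gamma s,0)$. The mean $\bar\xi_s$ of the training noise in group $s$ has norm $O_P(\sigma\sqrt{d/n})$. Averaging $z_i^\top w^\perp=0$ over the group and using (8) gives

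$$
\mu_s^\top w^\perp=-\bar\xi_s^\top w_\xi^\perp=O_P(\sigma/\sqrt n)\,\|w^\perp\|. \tag{9}
$$

It follows that

$$
(\Xi^\top\alpha)^\top w^\perp_\xi=-\sum_i\alpha_i\,\mu_{s_i}^\top w^\perp=O_P(d^{-1/2})\,\|v\|\,\|w^\perp\|.
$$

Since $w_\xi=\Xi^\top\alpha+w_\xi^\perp$, these estimates and (4) yield

$$
\|w_\xi\|^2=(1+o_P(1))\big(\|v\|^2+\|w^\perp\|^2\big).
$$

We have $w\ne0$ because $\operatorname{WGA}>1/2$, so $w_\xi\ne0$ with high probability. Rescale so that $\|w_\xi\|=1$. Then both $\|v\|$ and $\|w^\perp\|$ are at most $1+o_P(1)$.

Put $\kappa_n=n/(\sigma^4d)$. By (9),

$$
m(u)=\sqrt{\kappa_n/n}\,\sum_iv_i(1+\gamma^2u^\top s_i)+o_P(1) \tag{10}
$$

at every vertex $u$ of the cube. The error is affine in $u$, so (10) holds uniformly on the cube. In particular $m(0)=O_P(1)$. Every group has accuracy above $1/2$, so $0<m(s)<m(s)+m(-s)=2m(0)$ for all $s$.

Finally, $w^\top z_i=z_i^\top Z^\top\alpha$. Hence, uniformly in $i$,

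$$
g_i=\frac{m(s_i)+o_P(1)}{\sqrt d}+\frac{(\Xi\Xi^\top v)_i}{\sigma^2d}.
$$

By (4) and $n/d\to0$, we obtain $\|g-v\|=o_P(1)$. The lemma follows by taking $u=-\beta/\gamma^2$ in (10) and replacing $v$ by $g$. ∎

### B.2 Applying the Budget

Let $c_i=\mathbf 1\{w^\top z_i>0\}$, and define

$$
Q=\frac1n\sum_i\Big[c_i(e_{s_i}^+)^2+(1-c_i)(e_{s_i}^-)^2\Big].
$$

In Lemma B.1, discard the terms with $g_ie_{s_i}\le0$ and apply Cauchy–Schwarz to the rest. This gives

$$
m(-\beta/\gamma^2)\le\sqrt{\kappa Q}+o_P(1).
$$

The function $m$ is affine and $\|\beta/\gamma^2\|_\infty\le1/2$, so

$$
m(-\beta/\gamma^2)\ge\tfrac34\min_sm(s)+\tfrac14\max_sm(s).
$$

Since $\Phi$ is concave on $[0,\infty)$, we conclude that

$$
\tfrac34\min_s\operatorname{acc}_s+\tfrac14\max_s\operatorname{acc}_s\le\Phi(\sqrt{\kappa Q})+o_P(1). \tag{11}
$$

A learner could raise the test accuracy of some groups above $p$ in order to fit more of their examples within its budget. The second term on the left of (11) shows that this does not help.

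Pass to a subsequence on which $\mathbb E\max_s\operatorname{acc}_s\to p+h$, where $h\ge0$. By (5), the mean training accuracy of group $s$ is

$$
\operatorname{tr}_s:=\frac1{n\pi_s}\mathbb E\sum_{i:s_i=s}c_i=\mathbb E\operatorname{acc}_s+\operatorname{Mem}_s.
$$

It lies in $[0,1]$. The budget and $\lambda_+\ge1/2$ therefore give

$$
\operatorname{tr}_s\le\lambda_++h+o(1)\le(1+2h)\lambda_++o(1),\qquad1-\operatorname{tr}_s\le\lambda_-+o(1).
$$

Consequently,

$$
\mathbb EQ=\sum_s\pi_s\big[\operatorname{tr}_s(e_s^+)^2+(1-\operatorname{tr}_s)(e_s^-)^2\big]\le(1+2h)V+o(1).
$$

Take expectations in (11), using bounded convergence and the concavity of $q\mapsto\Phi(\sqrt{\kappa q})$. We obtain

$$
p+\frac h4\le\Phi\Big(\sqrt{\kappa V(1+2h)}\Big).
$$

The derivative of the right side in $h$ is $u\Phi'(u)/(1+2h)$, where $u=\sqrt{\kappa V(1+2h)}$. This is at most $\Phi'(1)<1/4$, so the right side is at most $\Phi(\sqrt{\kappa V})+h/4$. Thus $p\le\Phi(\sqrt{\kappa V})$, which is (2). ∎

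## Appendix C: Proof of Theorem 3.1 and Sufficiency in Theorem 2.2

We first reduce to equality in (2). For $p\in[1/2,1]$, define

$$
F(p)=\Phi\Big(\sqrt{\kappa\,V\big(\min\{1,p+M_+\},\min\{1,1-p+M_-\}\big)}\Big).
$$

The comparison in (7) confines the minimization to a fixed compact set, even when $\lambda_-=0$. Hence $F$ is continuous. Condition (2) says that $F(1-\varepsilon)\ge1-\varepsilon$, while $F(1)<1$. So $F(p)=p$ for some $p\in[1-\varepsilon,1)$. We replace $\varepsilon$ by $1-p$, so that

$$
p=\Phi(\sqrt{\kappa V}). \tag{12}
$$

### C.1 Accuracy of One Fit

**Lemma C.1.** *Let $c$ be any random pattern such that $n^{-1}\sum_{i:s_i=s}c_i\to\pi_s\tau_s$ in probability for every $s$. With high probability, $w=\operatorname{Fit}(\mathcal D,c)$ has the form*

$$
\sigma^2d\,w=(\mathbf 1^\top\hat t,\ 0,\ \Xi^\top\hat t),\qquad\|\hat t-t\|=o_P(\sqrt n).
$$

*Moreover, $\operatorname{acc}_s(w)\to p$ in probability for every $s$.*

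*Proof.* The target $t_i$ is within $1/n$ of $c_ie_{s_i}^+-(1-c_i)e_{s_i}^-$. By the definition of $\tau_s$ and (6), the following limits hold in probability:

$$
\frac{S^\top t}n\to0,\qquad\frac{\mathbf 1^\top t}n\to V,\qquad\frac{\|t\|^2}n\to V,\qquad\frac{S^\top\Lambda S}n\to\mathbb E\big[|\psi_s|\,ss^\top\big].
$$

The last matrix is positive definite, because at least one of $\psi_s,\psi_{-s}$ is positive for every $s$.

We have $\|S\|,\|t\|=O_P(\sqrt n)$ and $\|\Lambda\|=O(1)$. By (4), inserting $H^{-1}$ after $S^\top$ changes neither the first limit nor the last. Hence the equation for $\eta$ has a unique solution with high probability, and $\eta=o_P(1)$.

Put $\hat t=H^{-1}(t+\Lambda S\eta)$. Then $\|\hat t-t\|=o_P(\sqrt n)$ and $S^\top\hat t=0$. Therefore $ZZ^\top\hat t=\sigma^2d\,(t+\Lambda S\eta)$, and the minimum-norm solution is $w=Z^\top\hat t/(\sigma^2d)$. This has the stated form.

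For a fresh example from any group, the rescaled margin is

$$
\frac{\sigma^2d}{n}\,w^\top z=\frac{\mathbf 1^\top\hat t+\xi^\top\Xi^\top\hat t}{n}. \tag{13}
$$

Given the training data and $c$, it is Gaussian with mean $V+o_P(1)$ and variance $\sigma^2\|\Xi^\top\hat t\|^2/n^2=V/\kappa+o_P(1)$. The accuracy now follows from (12). ∎

### C.2 Accuracy along the Chain

**Lemma C.2.** *Let $X,X'$ be fresh marked examples, and let $\mathcal D$ include its marks. For every fixed $k\ge0$, Algorithm 1 satisfies:*

- *(a) $\Pr[O_k(X;\mathcal D)=1\mid\mathcal D,s(X),U'(X)]\to p$ in probability.*
- *(b) $\Pr[O_k(X;\mathcal D)\ne O_k(X;\mathcal D\cup X')]\to0$.*

*Proof.* Both claims are immediate for $k=0$. Assume them for $k$. Fix a group $s$ and put

$$
f(X;\mathcal D)=\mathbf 1\{s(X)=s\}\,C_{k+1}(X;\mathcal D),\qquad Y=\frac1n\sum_if(X_i;\mathcal D\setminus i).
$$

By (a) and the choice of $\omega_s$, we have $\mathbb E[f(X;\mathcal D)\mid\mathcal D]\to\pi_s\tau_s$ in probability. Thus $\mathbb EY\to\pi_s\tau_s$ by (5). Using (5), then (b), then the conditional independence of $X$ and $X'$, we get

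$$
\begin{aligned}
\mathbb EY^2&=\mathbb E\big[f(X;\mathcal D\cup X')\,f(X';\mathcal D\cup X)\big]+O(1/n)\\
&=\mathbb E\big[f(X;\mathcal D)\,f(X';\mathcal D)\big]+o(1)\ \longrightarrow\ (\pi_s\tau_s)^2.
\end{aligned}
$$

So $Y\to\pi_s\tau_s$ in probability. Lemma C.1 applies to $w_{k+1}(\mathcal D)$ and proves (a) for $k+1$.

As unordered sets, $\mathcal D$ and $\mathcal D\cup X'$ have laws at total variation distance $O(n^{-1/2})$, the distance between $N$ and $N+1$. Hence (4) and the conclusion of Lemma C.1 also hold for $\mathcal D\cup X'$. Denote its vectors by $t'$ and $\hat t'$.

By (5) and (b), the patterns used for $w_{k+1}(\mathcal D)$ and $w_{k+1}(\mathcal D\cup X')$ differ on $o(n)$ examples in expectation. The targets are bounded. After padding with a zero, it follows that $\|t-t'\|=o_P(\sqrt n)$, and then that $\|\hat t-\hat t'\|=o_P(\sqrt n)$.

Given both training sets, the difference between the two margins (13) on $X$ is therefore Gaussian with mean and variance $o_P(1)$. Each margin converges in distribution to $\mathcal N(V,V/\kappa)$, which has no atom at zero. Their signs agree with high probability, proving (b) for $k+1$. ∎

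Lemma C.2 and (3) give the accuracy and score claims for Algorithm 1. Computing $w_k(\mathcal D)$ takes one fit for each subset obtained by deleting at most $k-1$ examples. There are at most $(N+1)^{T-1}$ such subsets.

### C.3 Cancelling the Remainder

We now modify the algorithm using probabilities $b(X;\mathcal D)$ and $b_*(X;\mathcal D)$, defined below, that do not depend on the marks. Start the chain from

$$
O_0(X;\mathcal D)=\mathbf 1\{U(X)\le b(X;\mathcal D)\}.
$$

Define one additional model by

$$
w_*(\mathcal D)=\frac{\operatorname{Fit}(\mathcal D,c)}{\|\operatorname{Fit}(\mathcal D,c)\|}+R\,P^\perp\Gamma,\qquad c_i=\mathbf 1\{U(X_i)\le b_*(X_i;\mathcal D\setminus i)\}.
$$

Here $0/0=0$, the vector $\Gamma$ is an independent standard Gaussian, $P^\perp$ projects orthogonally to the training inputs, and $R=R_n>0$ is chosen below. The Gaussian term changes no training prediction.

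Let $q$ and $q_*$ be the probabilities, over the marks and $\Gamma$, that $w_T(\mathcal D)$ and $w_*(\mathcal D)$ are correct on $X$. Set

$$
(b,b_*)=
\begin{cases}
\big(p,\ q_*+(q-p)/4\big)&\text{if }q_*\in[1/4,3/4],\\
(q,\ q_*)&\text{otherwise.}
\end{cases}
$$

Both numbers lie in $[0,1]$, and in either case

$$
b+4b_*=q+4q_*. \tag{14}
$$

The definition is a recursion on $|\mathcal D|$, since models on $\mathcal D$ depend only on models on its proper subsets.

The learner returns each of $w_1,\dots,w_T$ with probability $1/(T+4)$, and returns $w_*$ with probability $4/(T+4)$. Every step is rotation-equivariant.

**Individual scores.** Fix a training set with linearly independent inputs, and evaluate all quantities at $(X_i;\mathcal D\setminus i)$. Every fit realizes its pattern, so

$$
\begin{aligned}
(T+4)\operatorname{mem}(\mathcal D,i)&=\sum_{k=1}^T\mathbb E[C_k-O_k]+4(b_*-q_*)\\
&=\sum_{k=1}^T\mathbb E[C_k-O_{k-1}]+(b-q)+4(b_*-q_*)\\
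&=\sum_{k=1}^T\mathbb E[C_k-O_{k-1}],
\end{aligned} \tag{15}
$$

where the last step is (14). Every summand is nonnegative if $e_{s_i}\ge0$ and nonpositive otherwise. Every summand is zero under the budget $(0,0)$. This proves properties 1 and 2.

**Accuracy and budget.** Call a training set *regular* if each $z_i$ is at distance at least $2\|z_i\|/R$ from the span of the others. The inputs are almost surely linearly independent when $N\le d$. We can therefore choose $R_n$ so that $\mathcal D$ is regular with high probability.

Take a subset of a regular set, and an example $z_i$ of the regular set outside that subset. Given the marks, the additional model trained on the subset is correct on this example with probability $\Phi(u)$, where

$$
|u|\le\frac{\|z_i\|}{R\,\|P^\perp z_i\|}\le\frac12.
$$

Thus $q_*\in[1/4,3/4]$ and $b=p$ throughout the recursion. On regular sets and their subsets, the modified chain equals that of Algorithm 1.

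For fixed $T$, Lemma C.2 now shows that each of $w_1,\dots,w_T$ has accuracy $p+o_P(1)$ on every group. Irregular sets contribute $o(1)$ to the mean scores, since $\mathbb E[N\mathbf 1\{\text{irregular}\}]=o(n)$ by Cauchy–Schwarz. From (5), (15), and Lemma C.2(a),

$$
\operatorname{Mem}_s\longrightarrow\frac T{T+4}(\tau_s-p)\in[-M_-,M_+].
$$

These limits hold for every fixed $T$. By a diagonal argument, we may let $T=T_n\to\infty$ slowly enough that their errors still vanish, simultaneously for all $k\le T_n$. The probability of returning $w_*$ then tends to zero. The learners therefore attain error $\varepsilon$ with the required budget. ∎

## Appendix D: Proof of Theorem 4.1

Comparing $\ell(e)$ with $e^2$ gives

$$
\min(\lambda_+,\lambda_-)\,V(1,1)\le V(\lambda_+,\lambda_-)\le\max(\lambda_+,\lambda_-)\,V(1,1). \tag{16}
$$

**Proof of Part 1.** If $M_-=1$, then $\lambda_-=1$ and the claim follows from (16).

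If $r\le2$, choosing one representative from each pair $\{s,-s\}$ gives a basis of $\mathbb R^r$. We may therefore optimize $u=\beta^\top s$ separately for each pair. The pair contributes $\pi_s\ell(1-u)+\pi_{-s}\ell(1+u)$, which is minimized in $[-1,1]$. Both residuals are nonnegative there. Hence $V(\lambda_+,\lambda_-)=\lambda_+V(1,1)$.

**Proof of Part 2.** Put $\theta=2\rho-1$, so that $c_\rho=\theta^2/(1-\theta^2)$. Write

$$
\sum_js_j=r\theta+\sqrt{r(1-\theta^2)}\,G_r.
$$

The variables $G_r$ have mean zero, variance one, and bounded fourth moments. They converge in distribution to $G$.

By symmetry the minimizer in (1) is a multiple of $\mathbf 1$. Parameterize it as $\beta=(1-c/\sqrt{rc_\rho})\,\mathbf 1/(r\theta)$ with $c\in\mathbb R$. Then

$$
rc_\rho V(\lambda_+,\lambda_-)=\min_c\ \mathbb E\,\ell\Big(c-\big(1-c/\sqrt{rc_\rho}\big)G_r\Big).
$$

The objective is at least $\min(\lambda_+,\lambda_-)c^2$, and it is at most $1$ at $c=0$. Its minimizers therefore stay in a compact set. On that set it converges uniformly to $\mathbb E\ell(c-G)$. Thus $rc_\rho V\to W$, which gives the stated limit.

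Put $L=\sqrt{2\log(1/\varepsilon)}$, so that $\Phi^{-1}(1-\varepsilon)\sim L$. Since $W(1,1)=1$, the claim for the budget $(1,1)$ follows. It remains to show that

$$
W(\lambda_+,\varepsilon)\sim\varepsilon L^2\qquad\text{uniformly for }\lambda_+\in[1/2,1].
$$

For the upper bound, take $c=-L$. Since $\mathbb E[((G-L)^+)^2]\le e^{-L^2/2}/2$, we get $W\le\varepsilon/2+\varepsilon(L^2+1)$.

For the lower bound, fix $\delta\in(0,1)$. If $c\le-(1-\delta)L$, Jensen's inequality gives

$$
\mathbb E\ell(c-G)\ge\varepsilon\,\mathbb E\big[((G-c)^+)^2\big]\ge\varepsilon(1-\delta)^2L^2.
$$

If $c>-(1-\delta)L$, then

$$
\mathbb E\ell(c-G)\ge\tfrac12\Phi\big(-(1-\delta)L-1\big)=\varepsilon^{(1-\delta)^2+o(1)},
$$

which exceeds $\varepsilon L^2$ for small $\varepsilon$. Letting $\delta\to0$ proves the claim.

**Proof of Part 3.** Here $(\lambda_+,\lambda_-)=(1-\varepsilon,\varepsilon)$, so both bounds follow from (16). Part 1 attains the lower bound.

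For the upper bound, take $r=3$ and $K=s_1+s_2+s_3$. For small $\delta>0$, let $\pi$ be permutation-invariant with

$$
\Pr[K=3]=\delta,\qquad\Pr[K=-1]=\Pr[K=-3]=\delta^2,
$$

and the remaining mass on $K=1$. As $\delta\to0$,

$$
V(1,1)=\min_u\mathbb E(1-uK)^2=\frac{\operatorname{Var}K}{\mathbb EK^2}=(4+o(1))\,\delta.
$$

Choosing $\beta=\mathbf 1$ gives $V(1-\varepsilon,\varepsilon)\le4\varepsilon\delta+20\delta^2$. Hence the price tends to $1/\varepsilon$. ∎
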